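# The Optimal Dynamic Minimax Regret of Loss-Driven Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing is attractive for LLM post-training because it leaves the optimizer alone: a sampler reads the mini-batch losses and decides which of $K$ sources to train on next. We determine how low such a sampler can keep the worst-source loss over $T$ steps of stochastic gradient descent. For convex source losses, the best known bound on this *dynamic minimax regret* is $\tilde O(K^{1/4}T^{3/4})$, which was claimed to be optimal. We prove that for every fixed $K\ge3$ the optimal rate, over all samplers and all warm-up-and-decay learning-rate schedules, is $\tilde\Theta(T^{5/8})$. If the algorithm may also evaluate every source and choose each step size from the observed losses, the optimal rate is $\tilde\Theta(T^{3/5})$. Thus steering gradient descent by noisy losses cannot reach the $\sqrt T$ rate available with exact losses, and resampling is polynomially weaker than reweighting. We also determine the cost of a good final checkpoint: throughout the range where the two goals conflict, final error $\epsilon$ costs regret $\tilde\Theta(\epsilon^{-5/3})$ in the first model and $\tilde\Theta(\epsilon^{-3/2})$ in the second.

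## 1 Introduction

Post-training data come from many sources, and a model that does well on average can remain poor on one of them. Group-distributionally robust optimization (GDRO) therefore minimizes the largest source-wise loss (Sagawa et al., 2020). Its standard guarantees concern an average of the iterates (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). They do not control the models that training actually visits.

Zang et al. (2025) instead charge every iterate for its own worst source. They obtain regret $\tilde O(\sqrt{KT})$ by re-evaluating stored data. Zang et al. (2026) then impose the constraints of a practical pipeline: the optimizer is online gradient descent (OGD), and the sampler sees only the loss of the mini-batch being trained on. Their discounted-UCB sampler has regret $\tilde O(K^{1/4}T^{3/4})$, and they state a matching lower bound.

That lower bound is inferred from separate lower bounds for optimization and for drifting bandits. In training, however, the losses drift only through gradient steps on the sources that the sampler chooses. The limits of this closed loop were therefore unknown.

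We find these limits. They come from two effects. First, gradient noise moves the source losses faster than noisy evaluations can locate them. Second, observing a source means training on it, so monitoring a source that is not currently the worst pulls the model away from the optimum.

Our main contributions are as follows:

1. We give a sampler with $O(K)$ scalar state and no auxiliary evaluations whose regret is $\tilde O(K^{3/8}T^{5/8})$. We prove that the exponent $5/8$ is optimal, already for three linear source losses.
2. We prove that $3/5$ is the optimal exponent when all sources can be evaluated and step sizes can be chosen adaptively.
3. In both models, we determine the trade-off between regret and final error up to logarithmic factors. We also show that linear and cosine decay are polynomially suboptimal for the final worst-source loss.

Related work is discussed in Appendix A.

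## 2 Problem Setup

**Table 1.** Dynamic minimax regret with an OGD optimizer, for fixed $K\ge3$.

| Losses observed per step | Step sizes | Regret | Source |
|---|---|---|---|
| All, exact | Constant | $O(T^{1/2})$ | Subgradient method |
| Training mini-batch | Constant | $\tilde O(T^{3/4})$ | Zang et al. (2026) |
| Training mini-batch | Best unimodal schedule | $\tilde\Theta(T^{5/8})$ | Theorem 1 |
| One mini-batch per source | Scheduled or adaptive | $\tilde\Theta(T^{3/5})$ | Theorem 1 |
| Training mini-batch | Adaptive (reweighting) | $\tilde\Theta(T^{3/5})$ | Section 3.3 |

There are $K\ge2$ sources with distributions $\mathcal D^1,\dots,\mathcal D^K$. We treat a mini-batch as a single draw $X$. Write
$$\mu^k(\theta)=\mathbb E_{X\sim\mathcal D^k}[\ell(\theta,X)],\qquad F(\theta)=\max_{k}\mu^k(\theta),\qquad F^\star=F(\theta^\star)=\min_{\theta\in\Theta}F(\theta).$$
An *instance* specifies $\Theta$, $\ell$, the sources and an initial point $\theta_1$. At step $t$, each source has a fresh draw $X_t^k$ with loss $\hat\mu_t^k=\ell(\theta_t,X_t^k)$. A source $k_t$ is selected, and the optimizer sets
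$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\nabla\ell(\theta_t,X_t^{k_t})\big),\qquad \eta_t\in[0,1].\tag{1}$$
Let $\mu_t=(\mu^k(\theta_t))_{k\le K}$ and $e_t=F(\theta_t)-F^\star\ge0$.

**Definition 1 (Dynamic Minimax Regret; Zang et al., 2025, 2026).** The regret is $R=\sum_{t=1}^Te_t$. We call $e_{T+1}$ the *final error*.

**Definition 2 (Sampling Pipeline).** The schedule $(\eta_t)$ is fixed in advance and is unimodal: non-decreasing up to some step, then non-increasing. The sampler chooses $k_t$ from its past observations and private randomness. It then observes only $\hat\mu_t^{k_t}$.

**Definition 3 (Steering Pipeline).** At step $t$, a controller observes the whole vector $\hat\mu_t$. It chooses both $k_t$ and $\eta_t$ from its observations so far and private randomness.

Pipelines may depend on $K$ and $T$. Definition 2 includes the algorithm of Zang et al. (2026) and the usual warm-up and decay schedules. Definition 3 adds auxiliary evaluations, loss-dependent weights on the gradient, and loss-dependent schedules.

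We use the assumptions of Zang et al. (2026), with the constants scaled to one. We enforce the bounded domain by projection.

**Assumption 1 (Domain).** $\Theta$ is a compact convex subset of a Euclidean space, with diameter at most $1$.

**Assumption 2 (Losses).** Each $\ell(\cdot,X)$ is differentiable, with $\ell\in[0,1]$ and $\|\nabla\ell\|\le1$ on $\Theta$. Each $\mu^k$ is convex.

**Assumption 3 (Sampling).** The draws $X_t^k\sim\mathcal D^k$ are mutually independent.

The dimension is unrestricted. A tilde hides powers of $\log(KT)$, and $\lesssim,\gtrsim,\asymp$ hide constants.

## 3 Method

### 3.1 Burst-OGD and PI-OGD: High-level Description

Both algorithms have one integer parameter $n$, with $n\ge4K$ and $2n\ln n\le T$. Put
$$\epsilon_n=\sqrt{K/n},\qquad \eta=1/\sqrt{Kn},\qquad\text{so that}\qquad K\eta=\frac1{n\eta}=\epsilon_n .$$

**Optimizer.** We run (1) with the schedule
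$$\eta_t=\eta(1-1/n)^t.\tag{2}$$

**Sampler (Burst-OGD).** The building block $\mathrm{FS}(H)$, for $H\ge2$, is exponential weights with implicit exploration and fixed share (Herbster and Warmuth, 1998; Neu, 2015). It starts from the uniform distribution, draws $k_t\sim p_t$, and updates
$$\hat c_t^k=\frac{(1-\hat\mu_t^k)\mathbf 1\{k_t=k\}}{p_t^k+\alpha},\qquad 
p_{t+1}^k=\Big(1-\frac1H\Big)\frac{p_t^ke^{-\alpha\hat c_t^k}}{\sum_jp_t^je^{-\alpha\hat c_t^j}}+\frac1{HK},\qquad \alpha=\sqrt{\frac{\ln(HK)}{HK}}.$$
Divide time into blocks of length $B=\lceil K^{2/3}n^{1/3}\rceil$. Independently, make each block a *burst* with probability $\rho=\sqrt{B/n}$. A fresh copy of $\mathrm{FS}(B)$ samples during each burst. One persistent copy of $\mathrm{FS}(n)$ samples on all other steps.

The persistent copy finds a good mixture, but may let the iterates oscillate. Bursts limit this oscillation. A burst that starts at a poor iterate collects losses well above $F^\star$, and OGD bounds the total excess loss that any sampler can collect. Since bursts start at random, poor iterates must be rare.

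**Sampler (PI-OGD).** When all of $\hat\mu_t$ is observed, we use a proportional-integral rule. Let $\Delta$ be the probability simplex. Starting from uniform $q_1$ and $v_1=0$, set
$$p_t=\Pi_\Delta(q_t+v_t),\qquad k_t\sim p_t,\qquad v_{t+1}=v_t+\eta(\hat\mu_t-v_t),\qquad q_{t+1}=q_t+\tfrac\eta4(p_t-q_t).\tag{3}$$

### 3.2 Main Theoretical Results

We state the main theorem, then its components. Their complete proofs are in Appendix B.

**Theorem 1 (Optimal Dynamic Minimax Regret).** *For every fixed $K\ge3$,*
$$\inf_{\text{sampling pipelines}}\ \sup_{\text{instances}}\mathbb E[R]=\tilde\Theta(T^{5/8}),\qquad
\inf_{\text{steering pipelines}}\ \sup_{\text{instances}}\mathbb E[R]=\tilde\Theta(T^{3/5}).$$
*For all $K\ge2$, the upper bounds are $\tilde O(K^{3/8}T^{5/8})$ and $\tilde O(K^{2/5}T^{3/5})$.*

For a set $I$ of steps, define the sampler's regret and the mean excess of the sampled loss by
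$$\operatorname{Reg}(I)=\max_k\sum_{t\in I}(\mu_t^k-\mu_t^{k_t}),\qquad f_t=\mathbb E[\mu_t^{k_t}]-F^\star .$$

**Proposition 2 (Optimizer).** *Use schedule (2), and let $N$ be an integer in $[n\ln n,2n\ln n]$. Suppose $k_t$ is chosen without using the draws of step $t$. Suppose also that, for some $\kappa\ge1$ and every interval $I\subseteq[1,N]$,*
$$\mathbb E\operatorname{Reg}(I)\le\kappa\epsilon_n(n+|I|).\tag{4}$$
*Then $\sum_{t\le N}f_t\le O(\kappa\epsilon_nN\ln n)$. Moreover, $\mathbb Ee_t\le O(\kappa\epsilon_n\ln n)$ for every $t>N$, whatever the sampler does after step $N$.*

Charging a constant for each of the first $N$ steps would give regret of order $T^{2/3}$. The next two propositions control those steps.

**Proposition 3 (Regret of Burst-OGD).** *Burst-OGD satisfies (4) with $\kappa=20\sqrt{\ln(nK)}$, and*
$$\mathbb E[R]\le\tilde O\big(K\epsilon_n^{-5/3}+\epsilon_nT\big).$$

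**Proposition 4 (Regret of PI-OGD).** *PI-OGD satisfies (4) with $\kappa=7$, and*
$$\mathbb E[R]\le\tilde O\big(K\epsilon_n^{-3/2}+\epsilon_nT\big).$$

**Theorem 5 (Lower Bound).** *Let $T$ be sufficiently large, $3\le K\le T$, and $T^{-1/2}\le\epsilon\le T^{-3/8}$. There is a family of $O(\log T)$ instances with affine $\mu^k$, depending only on $K,T,\epsilon$, with the following property. Suppose that at some common time $t\le T+1$, a pipeline has $\mathbb Ee_t\le\epsilon$ on every instance in the family. Then on one of them,*
$$\mathbb E[R]\ge\begin{cases}\tilde\Omega(\epsilon^{-5/3})&\text{for a sampling pipeline,}\\ \tilde\Omega(\epsilon^{-3/2})&\text{for a steering pipeline.}\end{cases}$$

**Remark.** The exponents can be explained informally. Accuracy $\epsilon$ requires about $\epsilon^{-2}$ steps of size $\epsilon$, or more steps of smaller size. During these steps, the difference between two source losses performs a random walk. If it is observed on a fraction $q$ of the steps, it can be located only to within $\epsilon^{1/2}q^{-1/4}$. Taking $q=1$ gives regret $\epsilon^{-3/2}$. In a sampling pipeline, the two sources may also pull against the optimum with strength $a$, which forces $q\lesssim\epsilon/a$. The uncertainty then exceeds $a$ whenever $a\lesssim\epsilon^{1/3}$. This gives regret $\epsilon^{-2}\epsilon^{1/3}$.

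*Proof of Theorem 1.* For the upper bounds, take $n=\lceil K^{1/4}T^{3/4}\rceil$ in Proposition 3 and $n=\lceil K^{1/5}T^{4/5}\rceil$ in Proposition 4. If this $n$ is not admissible, then $T/K$ is at most polylogarithmic and $R\le T$ suffices.

For the lower bounds, take $\epsilon=T^{-3/8}$ and $\epsilon=T^{-2/5}$, respectively. If the expected regrets on the family of Theorem 5 sum to more than $\epsilon T$, one of them is $\Omega(\epsilon T/\log T)$. Otherwise, at some $t\le T$ the expected errors sum to at most $\epsilon$, and Theorem 5 applies. Both cases give the stated rate. ∎

**Corollary 6 (Cost of the Final Checkpoint).** *Fix $K\ge3$ and let $\epsilon\ge T^{-1/2}\ln^3T$. Consider pipelines with $\mathbb Ee_{T+1}\le\epsilon$ on every instance. Their smallest worst-case regret is*

- *$\tilde\Theta(\epsilon^{-5/3})$ for sampling pipelines, if $\epsilon\le T^{-3/8}$;*
- *$\tilde\Theta(\epsilon^{-3/2})$ for steering pipelines, if $\epsilon\le T^{-2/5}$.*

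*Proof.* Theorem 5 gives the lower bounds. For the upper bounds, take $n=\lceil CK\epsilon^{-2}\ln^3T\rceil$ with $C$ a large constant. This is admissible for large $T$, and Proposition 2 gives final error at most $\epsilon$. In the stated ranges, the term $\epsilon_nT$ in Propositions 3 and 4 is dominated by the other term. ∎

The statistically optimal final error is of order $T^{-1/2}$ (Soma et al., 2022). Reaching it, up to logarithms, therefore costs regret $\tilde\Theta(T^{5/6})$ by sampling and $\tilde\Theta(T^{3/4})$ by steering.

### 3.3 Implications

**Comparison to the Claimed $T^{3/4}$ Bound.** Theorem 6 of Zang et al. (2026) asserts that every sampler-optimizer algorithm has $\mathbb E[R^{1,1}]\ge\tilde\Omega(K^{1/4}T^{3/4})$ on some instance, where
$$R^{1,1}=\sum_{t=1}^T\big(F(\theta_t)-\mu^{k_t}(\theta^\star)\big)\ge R.$$
This fails once the learning rate may decay.

**Corollary 7.** *There is a sampling pipeline with $\mathbb E[R^{1,1}]\le\tilde O(K^{1/3}T^{2/3})$.*

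**Resampling versus Reweighting.** Mixing methods often come in both variants (e.g., Corrado et al., 2025). Suppose a method sees only its training loss but may weight the mini-batch. It can simulate one step of PI-OGD in $K$ steps, giving weight zero to the first $K-1$. Its regret is then $\tilde O(K^{4/5}T^{3/5})$, and the steering lower bound still applies. Reweighting thus has exponent $3/5$, while resampling has exponent $5/8$. The simulation also shows why Definition 2 must exclude schedules that interleave zero steps.

**Learning-Rate Schedules.** With one source, linear decay gives the optimal final error $O(T^{-1/2})$ (Zamani and Glineur, 2023; Defazio et al., 2023). With three sources it does not, whatever the sampler.

**Proposition 8 (Polynomial Decay).** *Fix $K\ge3$, $r\ge0$ and $c>0$. Suppose a fixed schedule with maximum $\bar\eta$ satisfies $\eta_t\ge c\bar\eta\,(1-\frac{t-1}T)^r$ for all $t\ge T/2$. Then every sampler, even one observing all of $\hat\mu_t$, has*
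$$\mathbb Ee_{T+1}\ge\tilde\Omega\big(T^{-(r+1)/(2r+3)}\big)$$
*on some instance. With a constant schedule, it has $\mathbb E[R]\ge\tilde\Omega(T^{2/3})$ on some instance.*

The bound is $T^{-2/5}$ for linear decay and $T^{-3/7}$ for cosine decay, whereas schedule (2) attains $\tilde O(T^{-1/2})$.

**Scope of the Lower Bound.** The lower bounds concern update (1) controlled through loss values. They do not cover samplers that inspect gradients or parameters, or other optimizers. In the hard instances the source losses are affine. The individual mini-batch losses are smooth but not convex, as Assumption 2 permits.

## 4 Conclusion

For gradient descent driven by mini-batch losses, the optimal exponent of dynamic minimax regret is $5/8$. Auxiliary evaluations or reweighting improve it to $3/5$, and no loss-driven choice of sources and step sizes does better. In both models, the best trajectory and the best final checkpoint cannot be had together.

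Several questions remain open. We have not determined the optimal dependence on $K$, or the sampling exponent for $K=2$. For constant learning rates, the exponent lies between $2/3$ and $3/4$. Our upper bounds require convex source losses and a known horizon.

# Appendix

## A Related Work

**Distributionally Robust Optimization.** Pairing OGD with an adversarial bandit sampler is the standard route to optimal averaged-iterate GDRO (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). The dynamic objective and the mini-batch-only model are due to Zang et al. (2025, 2026), the closest prior work. Wen et al. (2026) study the joint design of data and learning-rate schedules for a final validation loss.

**Non-stationary Bandits.** With exogenous drift $\eta$ per step, the optimal tracking error is of order $(K\eta)^{1/3}$ (Besbes et al., 2014). Our bursts have the restart length used in that work. Running such a tracker on every step would add its error to the final-error bound, so we run it on a small random fraction of the blocks.

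**Last-Iterate Convergence.** Proposition 2 adapts the moving-comparator arguments of Shamir and Zhang (2013), Zamani and Glineur (2023) and Defazio et al. (2023). Cai et al. (2024) show that forgetting matters for last iterates in games. Other approaches change the optimizer, by querying averages (Cutkosky, 2019; Y. Zhang, 2026) or by adding regularization (Zheng et al., 2026). They fall outside update (1).

**Control and Filtering.** Rule (3) is a filtered augmented-Lagrangian update (Rockafellar, 1976), related to PID multiplier methods (Stooke et al., 2020). Lemma 3 rests on the Gaussian posterior calculation behind the Kalman filter (Kalman, 1960).

## B Proofs

By convexity, $\max_k\sum_{t\in I}\mu_t^k\ge|I|F^\star$ for every set $I$ of steps. Hence
$$\sum_{t\in I}(\mu_t^{k_t}-F^\star)\ge-\operatorname{Reg}(I).\tag{5}$$

### B.1 Proof of Proposition 2

Let $\beta=1/n$, $\bar\theta_0=\theta^\star$ and $m_0=0$. Define
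$$\bar\theta_t=(1-\beta)\bar\theta_{t-1}+\beta\theta_t,\qquad m_t=(1-\beta)m_{t-1}+\beta f_t .$$
For every $k$, convexity gives
$$\mu^k(\bar\theta_t)-F^\star\le\beta\sum_{s\le t}(1-\beta)^{t-s}\big[(\mu_s^{k_s}-F^\star)+(\mu_s^k-\mu_s^{k_s})\big].$$
Write $(1-\beta)^{t-s}=\Pr(L>t-s)$, where $L$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $n$. The second part of the sum is then at most $\beta\,\mathbb E_L\operatorname{Reg}((t-L,t]\cap[1,t])$, for every $k$. By (4), for $t\le N$,
$$\mathbb EF(\bar\theta_t)-F^\star\le m_t+2\kappa\epsilon_n.\tag{6}$$

The point $\bar\theta_t$ is determined before the draws of step $t$, and $\theta_t-\bar\theta_t=(1-\beta)(\theta_t-\bar\theta_{t-1})$. Nonexpansiveness of the projection, convexity and (6) give
$$\mathbb E\|\theta_{t+1}-\bar\theta_t\|^2\le(1-\beta)^2\,\mathbb E\|\theta_t-\bar\theta_{t-1}\|^2-2\eta_t(f_t-m_t-2\kappa\epsilon_n)+\eta_t^2 .$$
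Put $P_t=\mathbb E\|\theta_{t+1}-\bar\theta_t\|^2/(2\eta_t)$, with $\eta_0=\eta$. Then $P_0\le n\epsilon_n/2$. Since $f_t-m_t=(n-1)(m_t-m_{t-1})$, we obtain
$$P_t+(n-1)m_t\le P_{t-1}+(n-1)m_{t-1}+3\kappa\epsilon_n .$$
Thus, for $t\le N$,
$$\frac{P_t}{n-1}+m_t\le Q:=\epsilon_n+6\kappa\epsilon_nN/n=O(\kappa\epsilon_n\ln n).$$
The first claim follows, because $\sum_{t\le N}f_t=\sum_{t\le N}m_t+(n-1)m_N\le2NQ$.

For the second claim, $N\ge n\ln n$ implies $n\eta_N\le\eta\le\epsilon_n$. Therefore
$$\mathbb E\|\theta_{N+1}-\bar\theta_N\|\le\sqrt{2\eta_NP_N}\le\frac{P_N}{n-1}+\frac{\epsilon_n}2 .$$
Since $F$ is $1$-Lipschitz, (6) gives $\mathbb Ee_{N+1}\le Q+3\kappa\epsilon_n$. All later steps together move the iterate by at most $n\eta_N\le\epsilon_n$. ∎

### B.2 Proof of Proposition 3

We first give an interval version of the analysis of Neu (2015).

**Lemma 1.** *Suppose $\mathrm{FS}(H)$ samples on a fixed set of steps. For every set $I$ of consecutive steps of this copy,*
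$$\mathbb E\operatorname{Reg}(I)\le4\sqrt{K\ln(HK)/H}\,(H+|I|).$$

*Proof.* Index time by the steps of the copy, and put $c_t=\mathbf 1-\mu_t$. Use $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\ln(1-1/H)\ge-2/H$. These give
$$\ln\frac{p_{t+1}^k}{p_t^k}\ge-\frac2H+\alpha\big(\langle p_t,\hat c_t\rangle-\hat c_t^k\big)-\frac{\alpha^2}2\sum_jp_t^j(\hat c_t^j)^2 .$$
All probabilities are at least $1/(HK)$, and the last sum has expectation at most $K$. Hence
$$\mathbb E\max_k\sum_{t\in I}\big(\langle p_t,\hat c_t\rangle-\hat c_t^k\big)\le\frac{\ln(HK)+2|I|/H}\alpha+\frac{\alpha K|I|}2 .$$
Next,
$$\mathbb E\big[c_t^{k_t}-\langle p_t,\hat c_t\rangle\big]=\mathbb E\sum_k\frac{\alpha p_t^kc_t^k}{p_t^k+\alpha}\le\alpha K.$$
Finally, let $u=\alpha(1-\hat\mu_t^k)\mathbf 1\{k_t=k\}/p_t^k$. Then $\alpha\hat c_t^k\le u/(1+u)\le\ln(1+u)$, so the conditional mean of $e^{\alpha\hat c_t^k}$ is at most $e^{\alpha c_t^k}$. Iterating, summing over $k$ and applying Jensen's inequality gives
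$$\mathbb E\max_k\sum_{t\in I}(\hat c_t^k-c_t^k)\le\frac{\ln K}\alpha .$$
Add the three bounds and substitute $\alpha$. ∎

*Proof of Proposition 3.* Let $\kappa_0=4\sqrt{\ln(nK)}$. Apply Lemma 1 conditionally on which blocks are bursts.

The persistent copy has expected regret at most $\kappa_0\epsilon_n(n+|I|)$ on its steps in an interval $I$. A subinterval of a burst has expected regret at most $2\kappa_0\sqrt{KB}=2\kappa_0\epsilon_nB/\rho$. The function $\operatorname{Reg}$ is subadditive over disjoint sets, and $I$ meets at most $|I|/B+2$ blocks. This proves (4) with $\kappa=5\kappa_0$.

Let $N$ be the least multiple of $B$ that is at least $n\ln n$. Consider a block $J\subseteq[1,N]$ with first step $s(J)$. Every source loss changes by at most $\eta B$ within $J$. Comparing with the worst source at step $s(J)$ gives
$$\sum_{t\in J}(\mu_t^{k_t}-F^\star)\ge B\big(e_{s(J)}-\eta B\big)-\operatorname{Reg}(J).$$
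Use this inequality on the bursts, and use (5) on the set of all other steps. Whether $J$ is a burst is independent of $\theta_{s(J)}$, so
$$\sum_{t\le N}f_t\ge\rho\sum_JB\big(\mathbb Ee_{s(J)}-\eta B\big)-4\kappa_0\epsilon_nN .$$
By Proposition 2, the left side is at most $\tilde O(\epsilon_nN)$. Also $e_t\le e_{s(J)}+\eta B$ for $t\in J$. Thus
$$\sum_{t\le N}\mathbb Ee_t\le2\eta BN+\tilde O(\epsilon_nN/\rho).$$
Both $\eta B$ and $\epsilon_n/\rho$ are of order $\epsilon_n^{1/3}$, and $N=\tilde O(K\epsilon_n^{-2})$. By Proposition 2, the steps after $N$ contribute $\tilde O(\epsilon_nT)$. ∎

### B.3 Proof of Proposition 4

Let $r_t=p_t-q_t$, $\gamma=\eta/4$ and $N=\lceil n\ln n\rceil$. We show first that $r_t$ is small, then that the iterates move slowly, and finally that $v_t$ tracks $\mu_t$.

**Step 1: a regret bound with a negative term.** The function $\Psi(u)=\max_{p\in\Delta}\{\langle p,u\rangle-\|p\|^2/2\}$ is $1$-smooth, with gradient $\Pi_\Delta(u)$. Define
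$$A_t=\Psi(q_t+v_t)-\tfrac12\|q_t\|^2=\max_{p\in\Delta}\big\{\langle p,v_t\rangle-\tfrac12\|p-q_t\|^2\big\}\in[0,1].$$
Smoothness and (3) give
$$A_{t+1}-A_t\le(\gamma+\gamma^2/2)\|r_t\|^2+\eta\langle p_t,\hat\mu_t-v_t\rangle+\eta^2K,$$
and therefore
$$\langle p_t,v_t-\hat\mu_t\rangle\le\frac{A_t-A_{t+1}}\eta+\frac13\|r_t\|^2+\epsilon_n.\tag{7}$$
For every $p\in\Delta$, optimality of the projection gives
$$\langle p-p_t,v_t\rangle\le\langle r_t,p-p_t\rangle=\frac{\|p-q_t\|^2-\|p-q_{t+1}\|^2}{2\gamma}-\Big(1-\frac\gamma2\Big)\|r_t\|^2.\tag{8}$$
Also $\langle p,\hat\mu_t-v_t\rangle=\langle p,v_{t+1}-v_t\rangle/\eta$. Add these three relations over an interval $I$:
$$\sum_{t\in I}\langle p-p_t,\hat\mu_t\rangle\le6\epsilon_nn+\epsilon_n|I|-\frac12\sum_{t\in I}\|r_t\|^2 .$$
The vectors $\hat\mu_t-\mu_t$ are martingale differences, so
$$\mathbb E\Big\|\sum_{t\in I}(\hat\mu_t-\mu_t)\Big\|\le\sqrt{K|I|}\le\epsilon_n(n+|I|)/2 .$$
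Consequently,
$$\mathbb E\operatorname{Reg}(I)+\frac12\sum_{t\in I}\mathbb E\|r_t\|^2\le7\epsilon_n(n+|I|).$$
This proves (4). Now take $I=[1,N]$. By (5) and Proposition 2,
$$\sum_{t\le N}\mathbb E\|r_t\|^2\le28\epsilon_nN+2\sum_{t\le N}f_t\le\tilde O(\epsilon_nN).\tag{9}$$

**Step 2: the iterates move slowly.** Define probability measures on $\Theta$ by $\nu_1=\delta_{\theta_1}$ and $\nu_{t+1}=(1-\eta)\nu_t+\eta\delta_{\theta_t}$. Set
$$u_t=\int\mu(\theta)\,d\nu_t(\theta),\qquad S_t=\int\|\theta_t-\theta\|^2d\nu_t(\theta).$$
Let $\xi_1=0$ and $\xi_{t+1}=(1-\eta)\xi_t+\eta(\hat\mu_t-\mu_t)$. Then
$$v_t=u_t+\xi_t-(1-\eta)^{t-1}\mu_1,\qquad \mathbb E\|\xi_t\|^2\le\epsilon_n,\qquad\|u_t-\mu_t\|_\infty\le\sqrt{S_t}.\tag{10}$$
The vector $q_{t+1}$ is determined before $\hat\mu_t$ is drawn. Hence
$$\mathbb E\langle q_{t+1},\xi_{t+1}\rangle=(1-\eta)\big(\mathbb E\langle q_t,\xi_t\rangle+\gamma\,\mathbb E\langle r_t,\xi_t\rangle\big).$$
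Unroll this recursion and use $p_t=q_t+r_t$. With (9) and (10), this gives
$$\sum_{t\le N}|\mathbb E\langle p_t,\xi_t\rangle|\le\frac54\sum_{t\le N}\mathbb E\big[\|r_t\|\|\xi_t\|\big]\le\tilde O(\epsilon_nN).$$
Combining this with (7), (9) and (10), we get
$$\sum_{t\le N}\mathbb E\langle p_t,u_t-\mu_t\rangle\le\tilde O(\epsilon_nN).\tag{11}$$

Integrating the one-step OGD inequality over comparators drawn from $\nu_t$ gives
$$\mathbb ES_{t+1}\le(1-\eta)\,\mathbb E\big[S_t+2\eta_t\langle p_t,u_t-\mu_t\rangle\big]+\eta_t^2 .$$
Divide by $(1-\eta)\eta_t$ and sum over $t\le N$. We have $S_1=0$. For $2\le t\le N$, the net coefficient of $\mathbb ES_t$ on the left is
$$\frac1{(1-\eta)\eta_{t-1}}-\frac1{\eta_t}=\frac{\eta-1/n}{(1-\eta)\eta_t}\ge\frac12,$$
because $n\ge4K$. So (11) yields $\sum_{t\le N}\mathbb ES_t\le\tilde O(\epsilon_nN)$.

**Step 3: tracking.** By the inequality in (8), $\max_kv_t^k-\langle p_t,v_t\rangle\le\sqrt2\|r_t\|$. With (10), this gives
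$$\mathbb Ee_t\le f_t+\mathbb E\big[\sqrt2\|r_t\|+2\sqrt{S_t}+2\|\xi_t\|\big]+2(1-\eta)^{t-1}.$$
By Cauchy–Schwarz, $\sum_{t\le N}\mathbb Ee_t\le\tilde O(\sqrt{\epsilon_n}N)=\tilde O(K\epsilon_n^{-3/2})$. Proposition 2 bounds the remaining steps. ∎

### B.4 Proof of Theorem 5

Throughout, $T$ is sufficiently large.

**The instances.** Let $\Lambda=\ln T$ and $d=T^7$. The parameter is $\theta=(x,y,w)$, where $x\in[-7\Lambda,7\Lambda]$, $y\in[0,1]$, and $w=(w_{-1},w_0,w_1,\dots,w_d)$ lies in the unit ball. Write $z=w_0$. Initially $w_{-1}=1$ and all other coordinates of $\theta$ are zero.

For $\lambda\in(0,1/8]$ and $a\in[0,1]$, the source losses are
$$\mu^0=\lambda y+\lambda(1-z),\qquad \mu^\pm=\pm x-ay+\lambda(1-z).$$
We call the sources $\pm$ *guards*. Any further sources are copies of source $0$. Then $F^\star=0$ and
$$e_t=\max\{\lambda y_t,\ |x_t|-ay_t\}+\lambda(1-z_t).\tag{12}$$
A draw from source $k$ has loss
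$$\ell=\mu^k(\theta)+g_1\sin x+g_2\cos x+\varsigma\,w_J .$$
Here $(g_1,g_2)$ is a standard Gaussian vector conditioned to have norm at most $\Lambda$, $\varsigma$ is a uniform sign, and $J$ is uniform on $\{1,\dots,d\}$. These three are independent.

The diameter, gradient norm and loss range are all at most some $L=O(\Lambda)$ that is independent of $a$ and $\lambda$. Divide $\theta$ by $L$, and divide a suitably shifted loss by $L^2$. This gives an instance satisfying Assumptions 1–3. It leaves all step sizes unchanged and divides all errors by $L^2$. We may therefore work with the unscaled instances.

The family uses $\lambda=40L^2\epsilon$, with $a$ equal to $0$ or a power of two in $[1/T,1]$. Put
$$M=\frac1{4\lambda}=\tilde\Theta(1/\epsilon),\qquad\text{so that } M\ge T^{1/3}.$$

**The ideal run.** Replace the conditioned Gaussians by unconditioned ones, and draw the indices $J$ without replacement. Extend the pipeline arbitrarily to all real observations. There are at most $T^2$ draws, so this changes the law of the run by at most $T^{-3}$ in total variation. Each $\mathbb Ee_t$ changes by $O(\Lambda T^{-3})$.

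We work with this ideal run from now on. The hypothesis of the theorem gives a time $\tau\le T$ such that, on every instance in the family,
$$\mathbb Ee_{\tau+1}\le\lambda/20.\tag{13}$$

In the ideal run, $w_J=0$ whenever a loss is evaluated. By rotation invariance, $g_1\sin x_t+g_2\cos x_t$ and its derivative in $x$ are independent standard Gaussians, independent of the past. The run can therefore be generated from independent standard Gaussians $\omega_t^k$ and $\zeta_t$:
$$\hat\mu_t^k=\mu_t^k+\omega_t^k,\qquad x_{t+1}=\Pi_{[-7\Lambda,7\Lambda]}\big(x_t-\eta_t(b_t+\zeta_t)\big).\tag{14}$$
Here $b_t=\pm1$ if guard $\pm$ is selected, and $b_t=0$ otherwise.

The coordinate $z$ forces the pipeline to take many small steps. Call $\sum_{t\in I}\eta_t$ the *mass* of a set $I$.

**Lemma 2 (Small Steps Are Necessary).** *The value $z_t$ is a function of $\eta_1,\dots,\eta_{t-1}$. If $z_{\tau+1}\ge3/4$, then $[1,\tau]$ has mass at least $3M$. Moreover, it has a suffix $W$ with mass in $[M/2,M]$ and $\sum_{t\in W}\eta_t^2\le3$.*

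*Proof.* By induction, $w$ has norm one and $z_t\ge0$ at every step, and
$$z_{t+1}=\frac{z_t+\lambda\eta_t}{\sqrt{1+2\lambda\eta_tz_t+(1+\lambda^2)\eta_t^2}}\le\frac{z_t}{\sqrt{1+\eta_t^2}}+\lambda\eta_t .$$
Since $z_1=0$, the mass of $[1,\tau]$ is at least $3/(4\lambda)=3M$. Let $W$ be the longest suffix with mass at most $M$. Its mass exceeds $M-1\ge M/2$. Iterating the inequality over $W$ gives
$$\frac34\le\Big(1+\sum_{t\in W}\eta_t^2\Big)^{-1/2}+\frac14,$$
which is the last claim. ∎

The *transcript through step $t$* consists of the private randomness and all losses observed in steps $1,\dots,t$. It determines the sources and step sizes chosen so far, and hence $y_t$ and $z_t$. The next lemma shows that it cannot pin down $x_t$.

**Lemma 3 (Tracking Limit).** *Fix $s<t\le T+1$. Let $U$ be the number of guard losses observed in steps $s,\dots,t$, and put*
$$\sigma^2=\sum_{i=s}^{t-1}\eta_i^2,\qquad\delta=(\sigma^{-2}+U)^{-1/2},$$
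*with $\delta=0$ if $\sigma=0$. Let $Y\in[0,1]$ be a function of the transcript through step $t$ that vanishes unless $\sigma\le2$ and $\sum_{i=s}^{t-1}\eta_i|b_i|\le4$. Then*
$$\mathbb E\big[Y\,\mathbf 1\{|x_t|\ge\delta/2\}\big]\ge\tfrac12\mathbb EY-T^{-4}.$$

*Proof.* Condition on the private randomness and on everything before step $s$. First consider the *free run*, which uses the same noise but omits the projection in (14) from step $s$ on.

Given its transcript, all actions are fixed. Each $x_i$ then equals a known number minus $\langle h_i,\zeta\rangle$, where
$$\zeta=(\zeta_s,\dots,\zeta_{t-1}),\qquad h_i=(\eta_s,\dots,\eta_{i-1},0,\dots,0).$$
Only the guard observations have likelihoods that depend on $\zeta$. By Bayes' rule, the posterior of $\zeta$ is Gaussian with precision matrix $P=\mathrm{Id}+\sum h_ih_i^\top$, where the sum has one term for each guard observation. We have $0\le\langle h_i,h_t\rangle\le\sigma^2=\|h_t\|^2$. For $\sigma>0$, Cauchy–Schwarz bounds the posterior variance of $x_t$ from below:
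$$h_t^\top P^{-1}h_t\ge\frac{\|h_t\|^4}{h_t^\top Ph_t}\ge\frac{\sigma^4}{\sigma^2+U\sigma^4}=\delta^2 .$$
A Gaussian with variance at least $\delta^2$ has absolute value at least $\delta/2$ with probability at least $1/2$. So the claim holds for the free run, with no error term.

Now restore the projection. In either run, call the outcome *regular* if $Y>0$ and all partial sums of $\sum_{i=s}^{t-1}\eta_i\zeta_i$ have absolute value below $\Lambda$. By the exponential supermartingale inequality, the probability that $Y>0$ but the outcome is not regular is at most $p=2e^{-\Lambda^2/8}$. In a regular outcome, the unprojected increments of $x$ over any subinterval sum to at most $4+2\Lambda\le3\Lambda$ in absolute value.

If $|x_s|\le4\Lambda$, regularity of either run implies that the two runs coincide through step $t$. The free-run inequality then transfers with error at most $2p$. If $|x_s|>4\Lambda$, a regular outcome of the projected run has $|x_t|\ge\Lambda\ge\delta/2$, so the error is at most $p$. Finally, $2p\le T^{-4}$. ∎

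**Steering pipelines.** Take $a=0$. Divide the run greedily into *epochs*, ending each as soon as its mass reaches $1$. A complete epoch has mass in $[1,2)$. If epoch $i$ is complete and has $B_i$ steps, its squared step sizes sum to at least $1/B_i$.

For a step $t$ in epoch $i\ge2$, let $s(t)$ be the first step of epoch $i-1$. Let $\delta_t\le1$ be the value of $\delta$ for the window starting at $s(t)$. The steps $s(t),\dots,t-1$ have mass below $3$, so Lemma 3 applies with $Y=\delta\,\mathbf 1\{s(t)=s\}$. Summing over $s$ and $t$ gives
$$\mathbb E[R]\ge\sum_t\mathbb E|x_t|\ge\frac14\,\mathbb E\sum_t\delta_t-T^{-2}.\tag{15}$$
If $t$ lies in a complete epoch $i\ge2$, then $\sigma^{-2}\le B_{i-1}$ and $U\le2(B_{i-1}+B_i)$. Thus $\delta_t\ge(3(B_{i-1}+B_i))^{-1/2}$.

Let $S=\sum_{i\ge2}\sqrt{B_i}$, summed over complete epochs. We have $\sum_{i\ge2}\sqrt{B_{i-1}+B_i}\le2S+\sqrt T$. Cauchy–Schwarz therefore gives
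$$\sqrt3\sum_t\delta_t\ge\sum_{i\ge2}\frac{B_i}{\sqrt{B_{i-1}+B_i}}\ge\frac{S^2}{2S+\sqrt T}.\tag{16}$$

By (12), (13) and Markov's inequality, $z_{\tau+1}\ge3/4$ with probability at least $4/5$. On this event, the suffix $W$ of Lemma 2 contains $m\ge M/4-3$ complete epochs other than the first epoch. Their lengths satisfy $\sum1/B_i\le3$. By Jensen's inequality,
$$S\ge m^{3/2}/\sqrt3\gtrsim M^{3/2}\ge\sqrt T .$$
Now (15) and (16) give $\mathbb E[R]\gtrsim M^{3/2}$.

**Sampling pipelines.** The schedule is now fixed, so $z_{\tau+1}$ is deterministic. By (13), Lemma 2 provides a suffix $W$, which does not depend on $a$.

*Step 1: find a stretch of nearly constant step size.* The steps of $W$ with $\eta_t>12/M$ have mass at most $M/4$. The others have mass at least $M/4$. Sort them into levels
$$\eta_t\in(h_j/2,h_j],\qquad h_j=12\cdot2^{-j}/M,\qquad j\ge0.$$
Since $\sum_j2^{-j/4}<7$, some level $j$ has mass at least $2^{-j/4}M/28$. By unimodality, that level is a union of at most two intervals. Put $h=h_j$. The level contains an interval $I\subseteq W$ of length $N=\lceil2^{3j/4}M^2/672\rceil$, and
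$$M^2\lesssim N\le T,\qquad hN^{4/3}\asymp M^{5/3}.$$
Set
$$B=\lfloor N^{2/3}/100\rfloor,\qquad\bar\sigma=h\sqrt B\asymp M^{5/3}/N .$$
Then $20/T\le\bar\sigma\le1$. Choose the instance with $a\in(\bar\sigma/20,\bar\sigma/10]$.

*Step 2: the guards are rarely sampled.* Before projection, a guard step raises $y$ by $a\eta_t$, and any other step lowers it by $\lambda\eta_t$. The total decrease during $W$ is at most $\lambda M=1/4$.

Suppose the guard steps in $W$ have mass at least $1/a$. If $y$ reaches $1$ during $W$, it ends at $3/4$ or more. If it does not, no upward step is truncated, and again $y_{\tau+1}\ge1-1/4$. By (12) and (13), the event $y_{\tau+1}\ge3/4$ has probability at most $1/15$. Outside this event, the number of guard steps in $I$ is at most
$$\frac2{ah}\le\frac{40}{\bar\sigma h}.$$

Consider the $N-B$ steps $t$ with $[t-B,t]\subseteq I$. Let $U_t$ count the guard steps in this window. Each step lies in at most $2B$ windows. Outside the event above, the number of $t$ with $U_t>\bar\sigma^{-2}$ is therefore at most
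$$2B\cdot\frac{40}{\bar\sigma h}\cdot\bar\sigma^2=80B^{3/2}\le0.08N .$$
Hence
$$\sum_t\Pr(U_t\le\bar\sigma^{-2})\ge N-B-0.08N-N/15\ge N/2.\tag{17}$$

*Step 3: rarely sampled guards have large losses.* Apply Lemma 3 with $s=t-B$ and $Y=\mathbf 1\{U_t\le\bar\sigma^{-2}\}$. Here $\bar\sigma/2\le\sigma\le\bar\sigma\le1$. When $Y=1$, Cauchy–Schwarz gives $\sum_i\eta_i|b_i|\le\sigma\sqrt{U_t}\le1$, and we also have $\delta\ge\bar\sigma/\sqrt5$. Thus
$$\Pr(|x_t|\ge\bar\sigma/5)\ge\tfrac12\Pr(U_t\le\bar\sigma^{-2})-T^{-4}.$$
By (12), $|x_t|\ge\bar\sigma/5$ implies $e_t\ge\bar\sigma/10$. Summing and using (17),
$$\mathbb E[R]\gtrsim N\bar\sigma\asymp M^{5/3}.$$

In both models, returning to the real, scaled instances loses only polylogarithmic factors. Since $M=\tilde\Theta(1/\epsilon)$, the theorem follows. ∎

### B.5 Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7.* Run Burst-OGD for $N=\lceil n\ln n\rceil$ steps. Afterwards, keep schedule (2) and draw $k_t$ from the empirical distribution of $k_1,\dots,k_n$.

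The standard OGD bound for non-increasing step sizes gives
$$\mathbb E\sum_{t\le n}\big(\mu_t^{k_t}-\mu^{k_t}(\theta^\star)\big)\le\frac1{2\eta_n}+\frac{n\eta}2\le3\epsilon_nn .$$
Together with (4) and (5), this gives
$$\mathbb E\sum_{t\le n}\big(F^\star-\mu^{k_t}(\theta^\star)\big)\le\tilde O(\epsilon_nn).$$
So for each $t>N$ we have $\mathbb E[F^\star-\mu^{k_t}(\theta^\star)]\le\tilde O(\epsilon_n)$. Proposition 2 gives the same bound for $\mathbb Ee_t$. Thus $\mathbb E[R^{1,1}]\le N+\tilde O(\epsilon_nT)$. Take $n=\lceil K^{1/3}T^{2/3}\rceil$. If this is not admissible, the bound $R^{1,1}\le T$ suffices. ∎

*Proof of Proposition 8.* Constants here may depend on $r$ and $c$. Use the ideal run of Appendix B.4 with $a=0$, $\lambda=T^{-(r+1)/(2r+3)}$ and $M=1/(4\lambda)$. The proofs of Lemmas 2 and 3 hold for this $\lambda$.

If $z_{T+1}<3/4$, then $e_{T+1}\ge\lambda/4$ and we are done. Otherwise, Lemma 2 gives $\bar\eta\ge3M/T$. The last $B=\lceil\lambda^{-2}\rceil\le T/4$ steps then have mass
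$$\gtrsim\bar\eta B^{r+1}T^{-r}\gtrsim\lambda^{-(2r+3)}T^{-(r+1)}=1 .$$
Hence some suffix of at most $B$ steps has mass between a positive constant and $2$. On this suffix, $1/B\lesssim\sigma^2\le2$ and $U\le2(B+1)$, so $\delta\gtrsim\lambda$. Lemma 3 with $Y=1$ gives $\mathbb Ee_{T+1}\gtrsim\lambda$.

For a constant schedule, take $r=0$. The same argument, on the same instance, gives $\mathbb Ee_t\gtrsim T^{-1/3}$ at every $t\ge T/2$. Summing over these steps and rescaling completes the proof. ∎
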